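\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Minimax Budget for Multi-Agent\\ Best Arm Identification in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ agents who sample a linear bandit with $K$ arms in $\R^d$ for $T$ steps and must then name its best arm. For minimum gap $\Delta$, Agrawal and Blanco obtained error probability $4\log K\exp\{-MT\Delta^2/(32d\log K)\}$ with $\lceil\log K\rceil$ rounds of communication. We determine the optimal guarantee of this kind in high dimension, including its constant. The smallest budget that ensures error at most $\delta$ on every instance is
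\[
T=(2+o(1))\,\frac{d}{M\Delta^2}\Big(\sqrt{\ln(K/d)}+\sqrt{\ln(1/\delta)}\Big)^2
\]
when $d$, $K/(d\delta)$ and $T/\log^*d$ tend to infinity and $d\le K\le e^{o(d)}$. Our algorithm works on star networks and on generic networks, allows sub-Gaussian noise, and is not given $\Delta$. It uses at most $1+\log^*d$ rounds, and only two once $K/(d\delta)$ outgrows every power of $\log d$. The matching lower bound holds for fully adaptive agents with unlimited communication.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit each arm is a vector in $\R^d$, and a pull reveals the inner product of that vector with an unknown parameter, up to noise. In fixed-budget best arm identification the learner has a set amount of time and must then report the arm of largest mean. When $M$ agents sample in parallel, one would like all their pulls to count while they communicate only a few times.

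Agrawal and Blanco \cite{AB} studied this multi-agent problem. Their main theorem states that on a star network their algorithm \textsc{MaLinBAI-Star} satisfies
\begin{equation}\label{eq:AB}
\Pr[Error]\le 4\log K\exp\Big\{-\frac{x}{16\log K}\Big\},\qquad\text{where}\quad x=\frac{MT\Delta^2}{2d}
\end{equation}
and $\Delta$ is the minimum gap. We ask for the best possible bound in terms of the same parameters. Up to lower-order terms in the exponent, the answer is
\begin{equation}\label{eq:answer}
\exp\Big\{-\Big(\sqrt{x}-\sqrt{\ln(K/d)}\Big)_+^2\Big\}.
\end{equation}
This has the form of the sphere-packing bound for orthogonal signals in Gaussian noise \cite{Gallager}, with $K/d$ as the number of messages.

Our algorithm spends almost the whole budget on one nearly G-optimal design. It then forms a shortlist of far fewer than $d$ arms, which the remaining budget can resolve. Taking the empirically best arms would be wasteful, since near-copies of one lucky arm could fill the list. We instead scan the arms in empirical order and, after an initial segment, admit an arm only if it is far from the centroid of those already admitted. A variance identity keeps the list short. If the best arm is rejected, it has lost to a nearby average of many arms, and we bound the probability of this event by essentially \eqref{eq:answer}.

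For the lower bound, we construct arm sets on which no arm is much more informative than an average one until the learner has narrowed the candidates to about $d$. This holds whatever has been observed, so adaptivity cannot improve on \eqref{eq:answer}.

\medskip
\noindent\textbf{Related work:} Table~\ref{tab:compare} lists the earlier worst-case guarantees. The single-agent algorithms in it sample in batches, so their pulls can be shared among agents. \textsc{OD-LinBAI} \cite{YT} replaces the $\log K$ in the exponent of \eqref{eq:AB} by $\log d$. A single G-optimal batch removes this factor at the price of a union bound over all arms; see \cite{Xiong,MZ} for versions that tolerate non-stationarity.

The closest result is that of Maiti, Xu and Jamieson \cite{MXJ}. They find an arm within $\Delta$ of the best with $O(d\log(K/(d\delta))/\Delta^2)$ pulls, by selecting $d$ candidates and running Median Elimination on them. The order of our upper bound, and the plan of screening with a fixed design before eliminating, are therefore already known. Their adaptive lower bounds are $\Omega(d\log(1/\delta)/\Delta^2)$ in general, with stronger bounds for balls, cubes and some combinatorial sets. These results do not identify the leading constant. For unstructured bandits, Hassidim, Kupfer and Singer \cite{HKS} attain what is $(2+o(1))K\ln(1/\delta)/\Delta^2$ in our normalization when $K\ge1/\delta$, and prove it optimal among elimination algorithms. This corresponds to our case $K=d$.

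Instance-dependent fixed-budget bounds appear in \cite{KS,YT,Bala} and, for several agents, in \cite{TZZ,Du}. They can be much better than any worst-case bound on favorable instances, and Section~\ref{sec:star} explains how to combine them with ours. Our elimination rounds use the tower-like schedule of Agarwal, Agarwal, Assadi and Khanna \cite{AAAK}. Other borrowed techniques are credited where they are used.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Total pulls, in units of $d/\Delta^2$ & Rounds\\
\midrule
\textsc{MaLinBAI-Star} \cite{AB} & $32\log K\cdot\ln(4\log K/\delta)$ & $\lceil\log K\rceil$\\
\textsc{OD-LinBAI} \cite{YT} & $O\big(\log d\cdot\ln((K/d+\log d)/\delta)\big)$ & $\lceil\log_2 d\rceil$\\
One G-optimal batch & $8\ln(K/\delta)$ & $1$\\
Maiti, Xu and Jamieson \cite{MXJ} & $O\big(\ln(K/d)+\ln(1/\delta)\big)$ & $O(\log d)$\\
This paper, upper bound & $(2+o(1))\big(\sqrt{\ln(K/d)}+\sqrt{\ln(1/\delta)}\big)^2$ & $2$ to $1+\log^*d$\\
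This paper, lower bound & $(2-o(1))\big(\sqrt{\ln(K/d)}+\sqrt{\ln(1/\delta)}\big)^2$ & any\\
\bottomrule
\end{tabular}
\caption{Worst-case budgets for error $\delta$, ignoring rounding. The last two rows hold under the hypotheses of Corollary~\ref{cor:budget}.}
\label{tab:compare}
\end{table}

\noindent\textbf{Main Contributions:}
\begin{itemize}
\item We give an algorithm, \textsc{Centroid-Star}, that attains \eqref{eq:answer} on every arm set (Theorem~\ref{thm:star}). For all $\Delta>0$ at once, the bound controls the probability of returning an arm with gap at least $\Delta$. With two rounds the algorithm sends $4M$ messages.
\item We obtain the same bound on generic networks (Theorem~\ref{thm:gen}). The corresponding bound in \cite{AB} has no factor $M$ in its exponent.
\item We prove a matching lower bound for all adaptive algorithms (Theorem~\ref{thm:lower}), and so determine the minimax budget up to a factor $1+o(1)$ (Corollary~\ref{cor:budget}). Sampling that is fixed in advance loses a factor of four in the exponent (Proposition~\ref{prop:static}).
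\end{itemize}

\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|a\|_A^2=a^\top Aa$. The number of applications of $\ln$ needed to bring $d$ to at most $1$ is $\log^*d$.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{AB}, with the noise scale normalized to one. A known set $\A\subset\R^d$ contains at most $K$ arms, where $K\ge d$. At each of $T$ steps, each of $M$ agents pulls an arm $a$ and observes $\ip{\theta}{a}+\eta$. The noise variables are independent and satisfy $\E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all real $\lambda$. The norms of $\theta$ and of the arms are unrestricted. At the end, a server outputs an arm $\hat a$.

Let $a^*$ maximize $\ip{\theta}{a}$ over $\A$. The \emph{gap} of $a$ is $\ip{\theta}{a^*-a}$, and $\Delta_{\min}$ is the smallest gap of an arm other than $a^*$. When $\Delta_{\min}>0$ we write $\Pr[Error]=\Pr[\hat a\ne a^*]$. In a \emph{round}, the server assigns pulls to the agents and the agents report back once. Throughout,
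\[
N=MT\qquad\text{and}\qquad x=\frac{N\Delta^2}{2d}.
\]

\subsection{Preliminaries}

If $\A$ does not span $\R^d$, we project $\theta$ onto its span and take inverses and determinants there. Given a spanning sequence of arms $a_1,\dots,a_n$ fixed in advance, with rewards $y_1,\dots,y_n$, put
\begin{equation}\label{eq:ols}
V=\sum_{t=1}^n a_ta_t^\top,\qquad \hat\theta=V^{-1}\sum_{t=1}^n a_ty_t,\qquad \xi=V^{1/2}(\hat\theta-\theta).
\end{equation}
Since $\xi=V^{-1/2}\sum_ta_t\eta_t$, independence gives
\begin{equation}\label{eq:subg}
\E e^{\ip{\xi}{v}}\le e^{\|v\|^2/2}\qquad\text{for all }v\in\R^d.
\end{equation}
We call any random vector with this property \emph{sub-Gaussian}.

Call a spanning sequence \emph{stable} if replacing one of its entries by an arm never multiplies $\det V$ by more than $1+1/n$. For $n\ge d$, one is found by making such replacements for as long as possible. The next lemma is the standard local-search version of the Kiefer--Wolfowitz theorem (see \cite{Madan}). It spares us from rounding a fractional design.

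\begin{lemma}\label{lem:design}
A stable sequence of length $n\ge d$ satisfies $\|a\|_{V^{-1}}^2\le (d+1)/(n-d+1)$ for all $a\in\A$.
\end{lemma}

\section{Algorithm for Star Networks}\label{sec:star}

Here every agent is linked directly to the server. \textsc{Centroid-Star} has an accuracy parameter $\eps\in(0,1/4)$ and a parameter $g\ge8$ that sets the number of rounds. Define
\begin{equation}\label{eq:schedule}
g_1=g,\qquad g_{p+1}=e^{g_p},\qquad n_p=\max\Big\{1,\Big\lfloor\frac{\eps^3d}{5\cdot8^pg_p}\Big\rfloor\Big\},\qquad R=\min\{p:n_p=1\}.
\end{equation}
There are $R$ rounds, numbered $0,\dots,R-1$. We always have $R\le1+\log^*d$, and $R\le2$ if $g\ge\ln d$. Round $p\ge1$ lasts $T_p=\lceil\eps2^{-p}T\rceil$ steps, and round $0$ takes the remaining $T_0$ steps. In this section we assume
\begin{equation}\label{eq:assume}
d\ge80g\eps^{-4}\ln(2e/\eps),\qquad \eps T\ge R,\qquad \eps MT\ge d.
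\end{equation}
In particular $T_0\ge(1-2\eps)T$. The shortlist rule uses the quantities
\begin{equation}\label{eq:params}
k=\Big\lceil\frac{\eps(n_1+1)}2\Big\rceil\ge\frac{\eps^4d}{80g},\qquad \rho^2=\frac1{1-\eps},\qquad \sigma^2=\frac{d+1}{MT_0-d+1}.
\end{equation}
For a nonempty set $S$ of arms, $\bar a_S$ denotes their average.

\begin{algorithm}[H]
\caption{\textsc{Centroid-Star}}\label{alg:star}
\begin{algorithmic}[1]
\State \textbf{Input:} $\A$, $T$, $M$, $\eps$, $g$
\State The server finds a stable sequence of length $MT_0$ and assigns $T_0$ of its entries to each agent.
\State Each agent makes its pulls and returns its part of $\sum_ta_ty_t$. The server computes $\hat\theta$ by \eqref{eq:ols}.
\State $S\gets\emptyset$
\For{$a\in\A$ in nonincreasing order of $\ip{\hat\theta}{a}$}
\State Add $a$ to $S$ if $|S|<k$ or $\|a-\bar a_S\|_{V^{-1}}>\rho\sigma$.
\EndFor
\State $\A_1\gets S$
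\For{$p=1$ to $R-1$}
\State The server divides $\lfloor MT_p/n_p\rfloor$ pulls of every arm of $\A_p$ among the agents.
\State Each agent returns its reward sum for every arm of $\A_p$.
\State $\A_{p+1}\gets$ the $\min\{n_{p+1},|\A_p|\}$ arms with the largest total reward in this round.
\EndFor
\State \textbf{Output} the arm $\hat a$ in $\A_R$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Communication cost:} Each agent receives one message and sends one message per round, for a total of $2RM$. Each report consists of at most $d$ real numbers.

\begin{lemma}\label{lem:size}
For every outcome of round $0$, we have $|\A_1|\le n_1$.
\end{lemma}

\noindent The arms lie in a ball of radius $\sigma$, so two of them can be $2\sigma$ apart. The lemma shows that a threshold barely above $\sigma$ is enough when distances are measured from the running centroid. This is the source of the factor of four gained over pairwise comparisons.

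\begin{lemma}\label{lem:centroid}
Let $\xi$ be sub-Gaussian, let $(u_j)$ be a family of at most $K$ vectors of norm at most $1$, and let $u\in\R^d$, $\rho>0$ and $1\le k\le K$. Let $\mathcal E$ be the event that, for some set $S$ of at least $k$ indices, the average $\bar u_S$ of $(u_j)_{j\in S}$ satisfies
\[
\|\bar u_S-u\|\le\rho\qquad\text{and}\qquad\ip{\xi}{\bar u_S-u}\ge s.
\]
Then
\[
\Pr[\mathcal E]\le\exp\Big\{-\frac{1}{2\rho^2}\Big(s-\sqrt{2\ln(K/k)}\Big)_+^2\Big\}.
\]
\end{lemma}

\noindent For Gaussian $\xi$ this follows from the Borell--TIS inequality. That inequality is not available under \eqref{eq:subg} alone, but we recover the same constants by an entropy argument.

\begin{lemma}\label{lem:later}
Let $\Delta>0$ satisfy $x\ge\ln2$. Conditionally on round $0$, the probability that $\max_{a\in\A_1}\ip{\theta}{a-\hat a}>\eps\Delta$ is at most $e^{-x}$.
\end{lemma}

\noindent Lemmas~\ref{lem:design}--\ref{lem:later} are proved in Appendix~\ref{app:star}.

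\begin{theorem}\label{thm:star}
Assume \eqref{eq:assume}, and let
\[
L=\min\Big\{\ln\frac Kd+\ln\frac{80g}{\eps^4},\ \frac d2\Big\}.
\]
For every arm set, every $\theta$ and every $\Delta>0$, the output of \textsc{Centroid-Star} satisfies
\begin{equation}\label{eq:main}
\Pr\big[\ip{\theta}{a^*-\hat a}\ge\Delta\big]\le2\exp\Bigg\{-\bigg((1-4\eps)\sqrt{\frac{MT\Delta^2}{2d}}-\sqrt L\bigg)_+^2\Bigg\}.
\end{equation}
In particular, $\Pr[Error]$ is at most the right side evaluated at $\Delta=\Delta_{\min}$.
\end{theorem}

\begin{proof}
If $x<\ln2$, the right side exceeds $1$, so assume $x\ge\ln2$. Put $u_a=V^{-1/2}a/\sigma$ and $s=(1-\eps)\Delta/\sigma$. Lemma~\ref{lem:design} gives $\|u_a\|\le1$. Since $MT_0-d\ge(1-3\eps)N$ and $d/(d+1)\ge1-\eps$,
\begin{equation}\label{eq:snr}
\frac{s^2}{2\rho^2}\ge(1-\eps)^4(1-3\eps)\,x\ge(1-4\eps)^2x.
\end{equation}

Let $\mathcal F$ be the event that every arm of $\A_1$ has gap at least $(1-\eps)\Delta$. On $\mathcal F$ the scan rejected $a^*$. The list $S$ at that moment has $|S|\ge k$ and $\|\bar u_S-u_{a^*}\|\le\rho$. Its members were scanned before $a^*$, so $\ip{\hat\theta}{\bar a_S-a^*}\ge0$. They belong to $\A_1$, so $\ip{\theta}{\bar a_S-a^*}\le-(1-\eps)\Delta$. Subtracting gives
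\[
\ip{\xi}{\bar u_S-u_{a^*}}=\frac{\ip{\hat\theta-\theta}{\bar a_S-a^*}}{\sigma}\ge s.
\]
By Lemma~\ref{lem:centroid}, \eqref{eq:snr} and $\rho\ge1$,
\[
\Pr[\mathcal F]\le\exp\Big\{-\Big((1-4\eps)\sqrt x-\sqrt{\ln(K/k)}\Big)_+^2\Big\}.
\]
On $\mathcal F$ we also have $\|\xi\|\ge s/\rho$. Lemma~\ref{lem:norm} therefore gives the same bound with $d/2$ in place of $\ln(K/k)$. By \eqref{eq:params}, $\Pr[\mathcal F]$ is at most half the right side of \eqref{eq:main}.

Outside $\mathcal F$, some arm of $\A_1$ has gap less than $(1-\eps)\Delta$. By Lemma~\ref{lem:later}, the output then has gap less than $\Delta$ except with probability $e^{-x}$. This too is at most half the right side of \eqref{eq:main}.
\end{proof}

\noindent\textbf{Remark:} Some lower bound on $d$ is needed. With two orthonormal arms and Gaussian noise, every test between $\theta=(\Delta,0)$ and $\theta=(0,\Delta)$ has error exponent at most $(1+o(1))x/2$ as $x\to\infty$. We have not optimized the threshold in \eqref{eq:assume}.

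\medskip
\noindent\textbf{Remark:} Instance-dependent guarantees need not be given up. Spend $T'=\lceil\eps T\rceil$ additional steps on another algorithm, such as \textsc{OD-LinBAI}. Then pull the two outputs equally often for $T'$ more steps and return the empirical winner. The error probability is at most the smaller of the two algorithms' error probabilities, plus $\exp\{-\lfloor MT'/2\rfloor\Delta_{\min}^2/4\}$. Under \eqref{eq:assume}, this last term is at most $\exp\{-N\Delta_{\min}^2/(2d)\}$.

\section{Algorithm for Generic Networks}\label{sec:gen}

In the generic model of \cite{AB}, the agents are the vertices of a graph. They are split into blocks, each containing a hub adjacent to the rest of its block, and the hubs are linked to a top-level server. \textsc{MaLinBAI-Gen} runs the blocks separately and takes a vote at the end. Its error bound is $8\log K\exp\{-T\Delta_{\min}^2/(32d\log K)\}$.

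Because Algorithm~\ref{alg:star} has so few rounds, we can afford to involve the top-level server in each of them. In \textsc{Centroid-Gen}, this server runs Algorithm~\ref{alg:star}. Each hub passes the assignments on to its block and makes its own pulls. It then forwards the sum of the block's reports.

\medskip
\noindent\textbf{Communication cost:} In each round, every agent exchanges one message in each direction with its parent. The total is again $2RM$.

\begin{theorem}\label{thm:gen}
Under \eqref{eq:assume}, \textsc{Centroid-Gen} satisfies \eqref{eq:main} for every graph and every partition into blocks as above, with $M$ the total number of agents.
\end{theorem}

\begin{proof}
In each round, the server in Algorithm~\ref{alg:star} uses only the sum of all reports. This is the sum of the hubs' messages, so the two algorithms have the same output.
\end{proof}

\section{Lower Bound}\label{sec:lower}

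The next theorem applies to any learner that makes $MT$ pulls one at a time and sees all earlier rewards. It therefore covers every network and every communication protocol.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1/4)$ there is $d_0(\eps)$ with the following property. Let $d\ge d_0(\eps)$ and $d\le K\le e^{\eps^2d/64}$. There is a set of at most $K$ arms in $\R^d$ such that, for all $M$, $T$, $\Delta>0$ and $\delta\in(0,1/2]$, the following holds. If an algorithm has $\Pr[Error]\le\delta$ on every instance with these arms, standard Gaussian noise and $\Delta_{\min}\ge\Delta$, then
\[
(1+5\eps)\sqrt{\frac{MT\Delta^2}{2d}}\ \ge\ (1-\eps)\sqrt{\ln\frac Kd}+\sqrt{\ln\frac1\delta}-\frac7{\sqrt\eps}.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. Let $T^*$ be the least $T$ such that every set of at most $K$ arms in $\R^d$ admits an $M$-agent algorithm with $\Pr[Error]\le\delta$ whenever $\Delta_{\min}\ge\Delta$.

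\begin{corollary}\label{cor:budget}
Let $d\to\infty$, and let $K\ge d$, $M$, $\Delta\le1$ and $\delta\le1/2$ vary with $d$. Put
\[
\tau=\frac{2d}{M\Delta^2}\Big(\sqrt{\ln(K/d)}+\sqrt{\ln(1/\delta)}\Big)^2.
\]
If $\ln K=o(d)$, $K/(d\delta)\to\infty$ and $\tau/\log^*d\to\infty$, then $T^*=(1+o(1))\tau$. This budget is attained with at most $1+\log^*d$ rounds. It is attained with two rounds if $\ln(K/(d\delta))/\ln\ln d\to\infty$. The same conclusions hold for the task of returning an arm with gap less than $\Delta$ on arbitrary instances.
\end{corollary}

\begin{proof}
Fix $\eps$ and let $H=\sqrt{\ln(K/d)}+\sqrt{\ln(1/\delta)}$, so that $H\to\infty$. Theorem~\ref{thm:lower} gives $\liminf T^*/\tau\ge(1-\eps)^2/(1+5\eps)^2$.

For the upper bound, take $T=\lceil(1+\eps)(1-4\eps)^{-2}\tau\rceil$. Take $g=8$, or $g=\ln d$ for the two-round claim. Then \eqref{eq:assume} holds for large $d$, and $\sqrt L+\sqrt{\ln(2/\delta)}\le(1+o(1))H$. Hence the right side of \eqref{eq:main} is eventually at most $\delta$. Now let $\eps\to0$. Both bounds apply to both tasks.
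\end{proof}

\noindent The hypothesis on $\tau$ excludes only the case of so many agents that the budget is a handful of steps. Finally, the optimal constant cannot be reached with a single batch of pulls.

\begin{proposition}\label{prop:static}
For $d\ge3$ there is a set of $2(d-2)$ arms in $\R^d$ on which every algorithm with a fixed sequence of pulls has
\[
\Pr[Error]\ge\Pr\Big[\mathcal N(0,1)\ge\frac\Delta2\sqrt{\frac{MT}{d-2}}\Big]
\]
for some Gaussian instance with $\Delta_{\min}=\Delta$. The right side is $e^{-(1+o(1))x/4}$ as $d,x\to\infty$.
\end{proposition}

\section{Conclusion and Future Work}

For subexponentially many arms in high dimension, we have found the minimax budget of multi-agent best arm identification to first order. Two rounds of communication attain it in all but a narrow range of parameters, where $1+\log^*d$ rounds do.

When $\ln K$ is of order $d$ or larger, Theorem~\ref{thm:star} and Theorem~\ref{thm:lower} (applied with fewer arms) agree only up to a constant factor. The sharp constant in that range remains open. So does the exact worst-case exponent in a fixed dimension.

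\appendix

\section{Technical Lemmas}

Besides the inequalities of Markov, Chebyshev, Bernstein and Ville, we use the following facts.

\begin{lemma}[Hsu, Kakade and Zhang \cite{HKZ}; Laurent and Massart \cite{LM}]\label{lem:norm}
Let $t>0$. A sub-Gaussian $\xi\in\R^d$ satisfies $\Pr[\|\xi\|\ge\sqrt d+\sqrt{2t}]\le e^{-t}$. A vector $a\sim\mathcal N(0,I_d/d)$ satisfies $\Pr\big[\big|\|a\|^2-1\big|\ge2\sqrt{t/d}+2t/d\big]\le2e^{-t}$.
\end{lemma}

\begin{lemma}[{Vapnik and Chervonenkis; see \cite[Theorem 5.1]{BBL}}]\label{lem:vc}
Draw $n$ independent points from a law $\gamma$, and let $n(C)$ count those in a set $C$. Let $\mathcal C$ be a class of sets with at most $\Pi$ traces on any $2n$ points, and let $\Gamma=\ln(4\Pi/\nu)$ with $\nu\in(0,1)$. With probability at least $1-2\nu$, every $C\in\mathcal C$ satisfies
\[
n\gamma(C)-n(C)\le2\sqrt{\Gamma\,n\gamma(C)}\qquad\text{and}\qquad n(C)-n\gamma(C)\le2\sqrt{\Gamma\,n(C)}.
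\]
\end{lemma}

\begin{lemma}[{Brascamp and Lieb \cite[Theorem 5.1]{BL}}]\label{lem:bl}
Let $\gamma=\mathcal N(0,I_d/d)$ and let $w$ be a positive, bounded, log-concave function on $\R^d$. Under the probability measure proportional to $w\,d\gamma$, the function $a\mapsto\ip va$ has variance at most $\|v\|^2/d$.
\end{lemma}

\begin{lemma}\label{lem:tilt}
Let $\xi$ be sub-Gaussian and let $W$ be a random variable with $0\le W\le c$ and $\E W>0$. Then $\mu=\E[W\xi]/\E W$ satisfies $\|\mu\|^2\le2\ln(c/\E W)$.
\end{lemma}

\begin{proof}
Jensen's inequality and \eqref{eq:subg} give $e^{\|\mu\|^2}\le\E[We^{\ip\xi\mu}]/\E W\le ce^{\|\mu\|^2/2}/\E W$.
\end{proof}

\section{Missing proofs of Sections \ref{sec:problem} and \ref{sec:star}}\label{app:star}

\subsection{Proof of Lemma \ref{lem:design}}

Let $d'\le d$ be the rank of $\A$. By the matrix determinant lemma, replacing $a_t$ by $a$ multiplies $\det V$ by
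\[
\big(1+\|a\|_{V^{-1}}^2\big)\big(1-\|a_t\|_{V^{-1}}^2\big)+(a^\top V^{-1}a_t)^2,
\]
which is at most $1+1/n$. Sum over $t$, using $\sum_t\|a_t\|^2_{V^{-1}}=d'$ and $\sum_t(a^\top V^{-1}a_t)^2=\|a\|^2_{V^{-1}}$. The result is $(n-d'+1)\|a\|^2_{V^{-1}}\le d'+1$. \qed

\subsection{Proof of Lemma \ref{lem:size}}

Suppose the list reaches size $n=n_1+1$. Let $u_1,\dots,u_n$ be the vectors $V^{-1/2}a/\sigma$ of its arms in order of admission, and let $\bar u_i$ be the average of the first $i$. These vectors have norm at most $1$, and $\|u_i-\bar u_{i-1}\|>\rho$ for $i>k$. The usual recursion for a sample variance gives
\[
n\ge\sum_{i=1}^n\|u_i-\bar u_n\|^2=\sum_{i=2}^n\Big(1-\frac1i\Big)\|u_i-\bar u_{i-1}\|^2>\rho^2\Big(n-k-\ln\frac nk\Big).
\]
By \eqref{eq:assume}, $n\ge\eps^3d/(40g)\ge(2/\eps)\ln(2e/\eps)$. Hence
\[
k+\ln(n/k)\le\eps n/2+1+\ln(2/\eps)\le\eps n.
\]
It follows that $n>\rho^2(1-\eps)n=n$, a contradiction. \qed

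\subsection{Proof of Lemma \ref{lem:centroid}}

We approximate the centroid by a sample. This is Maurey's empirical method, which Bellec \cite{Bellec} applied to localized Gaussian widths. To avoid losing a constant factor, we first separate out the mean of $\xi$ on the event $\mathcal E$.

Assume $\Pr[\mathcal E]=e^{-D}>0$, and put $\ell=\ln(K/k)$. Let $\Pr'$ and $\E'$ denote probability and expectation given $\mathcal E$. On $\mathcal E$, let $S$ be the first witnessing set in some fixed order. Fix an integer $m\ge1$. Given $\xi$, draw $J=(J_1,\dots,J_m)$ uniformly from $S^m$. Define
\[
\mu_0=\E'\xi,\qquad\mu_J=\E'[\xi\mid J],\qquad Y=\frac1m\sum_{i=1}^mu_{J_i},\qquad c=\E'\bar u_S,\qquad r^2=\E'\|\bar u_S-c\|^2.
\]

\emph{The conditional means.} Lemma~\ref{lem:tilt} with $W=\mathbf 1_{\mathcal E}$ gives $\|\mu_0\|^2\le2D$. Define $v\ge0$ by $v^2=2D-\|\mu_0\|^2$. For a tuple $j$ with $\Pr'[J=j]>0$, apply the same lemma to $W=\mathbf 1_{\mathcal E}\Pr[J=j\mid\xi]\le k^{-m}$. This gives
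\[
\|\mu_j\|^2\le2D-2m\ln k+2\ln\big(1/{\Pr}'[J=j]\big).
\]
The entropy of $J$ is at most $m\ln K$. Averaging over $j$ therefore yields
\begin{equation}\label{eq:muJ}
\E'\|\mu_J-\mu_0\|^2=\E'\|\mu_J\|^2-\|\mu_0\|^2\le v^2+2m\ell.
\end{equation}

\emph{The sample average.} Given $\xi$, the vector $Y$ has mean $\bar u_S$ and total variance at most $(1-\|\bar u_S\|^2)/m$. Also $r^2\le\E'\|\bar u_S\|^2\le1$. Hence
\begin{equation}\label{eq:Y}
\E'\|Y-c\|^2\le r^2+\frac{1-r^2}m.
\end{equation}
Moreover,
\begin{equation}\label{eq:radius}
\|c-u\|^2+r^2=\E'\|\bar u_S-u\|^2\le\rho^2.
\end{equation}

\emph{Combining the bounds.} Since $Y$ is a function of $J$ and $\E'Y=c$,
\[
s\le\E'\ip{\xi}{Y-u}=\ip{\mu_0}{c-u}+\E'\ip{\mu_J-\mu_0}{Y-c}.
\]
By Cauchy--Schwarz, \eqref{eq:muJ} and \eqref{eq:Y}, the square of the last term is at most
\[
F(m)=r^2v^2+2m\ell r^2+v^2/m+2\ell(1-r^2).
\]
If $r,\ell>0$, choose an integer $m\ge1$ between $v/(r\sqrt{2\ell})$ and $v/(r\sqrt{2\ell})+1$. Then $2m\ell r^2\le rv\sqrt{2\ell}+2\ell r^2$ and $v^2/m\le rv\sqrt{2\ell}$, so $F(m)\le(rv+\sqrt{2\ell})^2$. If $r=0$ or $\ell=0$, then $F(m)$ tends to this value as $m\to\infty$. In all cases, Cauchy--Schwarz and \eqref{eq:radius} give
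\[
s\le\|\mu_0\|\,\|c-u\|+vr+\sqrt{2\ell}\le\sqrt{\|\mu_0\|^2+v^2}\sqrt{\|c-u\|^2+r^2}+\sqrt{2\ell}\le\rho\sqrt{2D}+\sqrt{2\ell}.
\]
Solving for $D$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:later}}

Fix $1\le p<R$ and condition on the earlier rounds. Put $y=4^pg_pN/(\eps^2d)\ge1$. Since $n_p\ge2$, \eqref{eq:schedule} gives $MT_p/n_p\ge5y$. Each arm of $\A_p$ is thus pulled at least $4y$ times.

Let $a$ be a best arm of $\A_p$. Call an arm \emph{bad} if its mean is below that of $a$ by more than $\eps2^{-p}\Delta$. A given bad arm collects at least as much reward as $a$ with probability at most
\[
\exp\{-4y(\eps2^{-p}\Delta)^2/4\}=e^{-2g_px}.
\]
If only bad arms survive, then $n_{p+1}$ of them did so. Since $\max\{1,\lfloor z\rfloor\}\ge z/2$, we have $n_p/n_{p+1}\le16e^{g_p}/g_p\le2e^{g_p}$. By Markov's inequality and $x\ge\ln2$, the probability that only bad arms survive is at most
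\[
2e^{g_p-2g_px}\le4(e/4)^{g_p}e^{-x}.
\]
As $g_p\ge8p$ and $(e/4)^8<1/20$, these probabilities sum to less than $e^{-x}$. If no round fails, the total loss is at most $\sum_p\eps2^{-p}\Delta\le\eps\Delta$. \qed

\section{Proof of Lower Bound}\label{app:lower}

Fix $\eps\in(0,1/4)$. We first isolate the property of an arm set that makes it hard.

\begin{definition}
Let $8/\eps\le B\le K$. Vectors $a_1,\dots,a_K\in\R^d$ form a \emph{$B$-code} if the following hold.
\begin{itemize}
\item[(C1)] $\ip{a_j}{a_j-a_i}\ge1-\eps$ for all $i\ne j$.
\item[(C2)] For every $i\in[K]$ and all weights of the form
\begin{equation}\label{eq:weights}
w_j=\min\Big\{1,\ \exp\Big(c+\ip h{a_j}-\sum_{l=1}^K\alpha_l\ip{a_l}{a_j}^2\Big)\Big\},
\end{equation}
where $c\in\R$, $h\in\R^d$, $\alpha_l\ge0$ and $\sum_l\alpha_l\le d\ln K$, we have
\[
\min_{m\in\R}\sum_{j=1}^Kw_j\big(\ip{a_i}{a_j}-m\big)^2\le\frac{1+\eps}d\max\Big\{\sum_{j=1}^Kw_j,\ B\Big\}.
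\]
\end{itemize}
\end{definition}

The weights \eqref{eq:weights} are truncated Gaussian likelihoods. Condition (C2) says that while at least $B$ hypotheses remain plausible, the mean of every arm has variance at most about $1/d$ across them.

\subsection{Error probability on a code}

Fix a $B$-code and put
\[
\beta=\frac\Delta{1-\eps},\qquad\theta_j=\beta a_j,\qquad X=\frac{(1+\eps)^2N\beta^2}{2d},\qquad\ell=\ln\frac KB.
\]
By (C1), the instance $\theta_j$ has best arm $a_j$ and $\Delta_{\min}\ge\Delta$. Let $P$ be the law under which $J$ is uniform on $[K]$ and the learner makes $N$ pulls on the instance $\theta_J$, with standard Gaussian noise. Let $\hat J$ be the index it outputs, and let $p_e=P[\hat J\ne J]$. In bounding $p_e$ from below we may take the learner to be deterministic. Its $t$-th arm and reward are $A_t$ and $y_t$.

The next two proofs each choose numbers $m_t$ determined by the history before $y_t$ is seen. Given this choice, put
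\[
z_t(j)=\ip{\theta_j}{A_t}-m_t,
\]
and let $O$ be the law of the history when $y_t\sim\mathcal N(m_t,1)$ at every step. The first proof adapts the change of measure used in sphere-packing bounds for channels with feedback \cite{Har}. The second adapts the moment method of Arimoto's strong converse \cite{Arimoto}.

\begin{lemma}\label{lem:sp}
$p_e\ge\exp\big\{-\big((\sqrt X-\sqrt\ell)_++4/\sqrt\eps\big)^2\big\}$.
\end{lemma}

\begin{proof}
Put $\kappa=2/\sqrt\eps$, and define $\lambda\in[0,1]$ by $\lambda\sqrt X=\min\{\sqrt X,(\sqrt\ell-\kappa)_+\}$.

\emph{A law with a weaker signal.} We define a law $Q$ recursively. Under $Q$, the index $J$ is uniform and
\[
y_t=m_t+\lambda z_t(J)+\eta_t,
\]
with independent standard Gaussian $\eta_t$. Let $q_t$ be the posterior of $J$ under $Q$ after $t$ pulls. We take $m_t$ to be the average of the numbers $\ip{\theta_j}{A_t}$ with weights $w_j=\min\{1,Bq_{t-1}(j)\}$.

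The likelihood ratio of $Q[\,\cdot\mid J=j]$ to $O$ after $t$ pulls is
\[
\Lambda_t(j)=\exp\sum_{s\le t}\Big(\lambda z_s(j)(y_s-m_s)-\tfrac12\lambda^2z_s(j)^2\Big).
\]
With $\bar\Lambda_t=K^{-1}\sum_j\Lambda_t(j)$, we have $Kq_t(j)=\Lambda_t(j)/\bar\Lambda_t$. The weights thus have the form \eqref{eq:weights}, with $\alpha_l$ equal to $\lambda^2\beta^2/2$ times the number of earlier pulls of $a_l$. These coefficients sum to at most $d\lambda^2X\le d\ell\le d\ln K$. Also $\sum_jw_j\le B$. So (C2) gives, for every history,
\begin{equation}\label{eq:step}
\sum_j\min\{q_{t-1}(j),1/B\}\,z_t(j)^2\le(1+\eps)\beta^2/d.
\end{equation}

Let $\zeta$ be the first $t$ with $q_t(J)>1/B$, or $N$ if there is none. Put
\[
W=\sum_{t\le\zeta}z_t(J)^2,\qquad U=\sum_{t\le\zeta}z_t(J)\eta_t.
\]
On $\{t\le\zeta\}$ we have $q_{t-1}(J)\le1/B$. Conditioning on the history and using \eqref{eq:step} gives $\E_Q[\mathbf 1\{t\le\zeta\}z_t(J)^2]\le(1+\eps)\beta^2/d$. Hence
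\[
\E_QU^2=\E_QW\le\frac{2X}{1+\eps}.
\]

\emph{An event on which the learner errs.} By Markov's inequality, $Q[W\le2X]\ge\eps/(1+\eps)\ge0.8\eps$. Each of the following events has $Q$-probability at most $\eps/8$:
\begin{itemize}
\item $|U|>2\kappa\sqrt X$, by Chebyshev's inequality.
\item $\max_t1/\bar\Lambda_t>e^{\kappa^2}$. Indeed, $1/\bar\Lambda_t$ is the likelihood ratio of $O$ to $Q$ on the observed history, so it is a $Q$-martingale of mean one. Ville's inequality gives the bound $e^{-4/\eps}\le\eps/8$.
\item $\hat J=J$ and $q_N(J)\le1/B$. Given the history, this has probability at most $1/B\le\eps/8$.
\end{itemize}
Let $\mathcal G$ be the event that $W\le2X$ and none of these three occurs. Then $Q[\mathcal G]\ge0.4\eps$. If $\lambda>0$, then on $\mathcal G$,
\[
\ln\big(Kq_\zeta(J)\big)\le\tfrac12\lambda^2W+\lambda U+\kappa^2\le(\lambda\sqrt X+\kappa)^2\le\ell,
\]
so $q_\zeta(J)\le1/B$. If $\lambda=0$, the posterior stays uniform and the same conclusion holds. On $\mathcal G$ we therefore have $\zeta=N$ and $q_N(J)\le1/B$, and hence $\hat J\ne J$.

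\emph{Change of measure.} On $\mathcal G$,
\[
\ln\frac{dQ}{dP}=\tfrac12(1-\lambda)^2W-(1-\lambda)U\le\big((1-\lambda)\sqrt X+\kappa\big)^2-\kappa^2.
\]
By the choice of $\lambda$, we have $(1-\lambda)\sqrt X\le(\sqrt X-\sqrt\ell)_++\kappa$. Thus
\[
p_e\ge P[\mathcal G]\ge0.4\,\eps e^{\kappa^2}\exp\big\{-\big((\sqrt X-\sqrt\ell)_++2\kappa\big)^2\big\}.
\]
The lemma follows because $0.4\,\eps e^{4/\eps}\ge1$.
\end{proof}

\begin{lemma}\label{lem:strong}
$1-p_e\le3\exp\{\eps(1+\eps)X-\eps\ell/(1+\eps)\}$.
\end{lemma}

\begin{proof}
The claim is trivial if $X>\ell$, so assume $X\le\ell$. A pull under $\theta$ can be simulated by adding $n$ pulls under $\theta/\sqrt n$ and dividing by $\sqrt n$. This replaces $(N,\beta)$ by $(nN,\beta/\sqrt n)$ and leaves $X$ unchanged. We may therefore take $\beta$ as small as we like.

Now let $\Lambda_t(j)$ be the likelihood ratio of $P[\,\cdot\mid J=j]$ to $O$. It is given by the earlier formula with $\lambda=1$. Put $Z_t(j)=e^{-\ell}\Lambda_t(j)^{1+\eps}$. We take $m_t$ to be the average of the numbers $\ip{\theta_j}{A_t}$ with weights $w_j=\min\{1,Z_{t-1}(j)\}$. These weights have the form \eqref{eq:weights}, with $\sum_l\alpha_l\le(1+\eps)N\beta^2/2\le dX\le d\ln K$.

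Let $\zeta_j$ be the first $t$ with $Z_t(j)>1$, or $N$ if there is none. Define
\[
\Phi_t=\sum_j\E_OZ_{\min\{t,\zeta_j\}}(j),\qquad\text{so that}\quad\Phi_0=B.
\]
Under $O$, the conditional mean of $Z_t(j)/Z_{t-1}(j)$ is $\exp\{\eps(1+\eps)z_t(j)^2/2\}$. Since $|z_t(j)|\le2\beta\max_i\|a_i\|^2$, for small $\beta$ this is at most $1+\eps(1+\eps)^2z_t(j)^2/2$. We have $w_j=Z_{t-1}(j)$ on $\{t\le\zeta_j\}$, and $w_j\le Z_{\min\{t-1,\zeta_j\}}(j)$ always. So (C2) gives
\[
\Phi_t-\Phi_{t-1}\le\frac{\eps(1+\eps)^2}2\,\E_O\sum_jw_jz_t(j)^2\le\frac{\eps(1+\eps)X}{N}\,(\Phi_{t-1}+B).
\]
It follows that $\Phi_N\le2Be^{\eps(1+\eps)X}$.

The inequality $Z_t(j)>1$ is equivalent to $\Lambda_t(j)>e^{\ell/(1+\eps)}$. Changing measure at time $\zeta_j$ gives
\[
P[Z_{\zeta_J}(J)>1]=\frac1K\sum_j\E_O\big[\Lambda_{\zeta_j}(j)\mathbf 1\{Z_{\zeta_j}(j)>1\}\big]\le e^{-\eps\ell/(1+\eps)}\,\frac{\Phi_N}{B}.
\]
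On the complementary event we have $Z_N(J)\le1$, and
\[
P[\hat J=J,\ Z_N(J)\le1]\le\frac{e^{\ell/(1+\eps)}}K\sum_jO[\hat J=j]\le e^{-\eps\ell/(1+\eps)}.
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Existence of codes}

\begin{lemma}\label{lem:small}
Let $d$ be large in terms of $\eps$. The standard basis of $\R^d$ is a $d$-code. If $2d/\eps\le K\le d^{1.4}$, there is a $(2d/\eps)$-code with $K$ vectors.
\end{lemma}

\begin{proof}
For the standard basis, (C1) is clear, and the sum in (C2) at $m=0$ equals $w_i\le1$.

For the second claim we use DeVore's construction \cite{DeVore}. Let $p$ be the largest prime with $p^2\le d$. For large $d$, the prime number theorem gives $p^{-2}\le(1+\eps/2)/d$ and $p^3\ge d^{1.4}$. Choose $K$ distinct polynomials of degree at most $2$ over $\mathbb F_p$. Let $a_j\in\R^{p^2}\subseteq\R^d$ be the indicator of the graph of the $j$-th polynomial, divided by $\sqrt p$. These are unit vectors with pairwise inner products in $\{0,1/p,2/p\}$, which gives (C1). At $m=1/p$, the sum in (C2) is at most
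\[
\frac1{p^2}\sum_jw_j+1\le\frac{1+\eps/2}d\sum_jw_j+\frac{\eps}{2d}\cdot\frac{2d}\eps,
\]
which gives (C2).
\end{proof}

\begin{lemma}\label{lem:random}
Let $d$ be large in terms of $\eps$, and let $d^{1.4}\le K\le e^{\eps^2d/64}$. There is a $B$-code with $K$ vectors and $B=d(\ln K)^9$.
\end{lemma}

\begin{proof}
Put $b=\ln K$ and $\mu=4\sqrt{b/d}\le\eps/2$. For large $d$ we have $8/\eps\le B\le K$. Draw $a_1,\dots,a_K$ independently from $\gamma=\mathcal N(0,I_d/d)$. Below, constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero as $d\to\infty$, uniformly in all other quantities. The plan is to transfer Lemma~\ref{lem:bl} from $\gamma$ to the sample, for all weights at once.

\emph{Step 1: inner products.} Apply Lemma~\ref{lem:norm} with $t=3b$ to the $K^2$ vectors $a_i$ and $(a_i\pm a_j)/\sqrt2$ with $i<j$. Note that $2\sqrt{3b/d}+6b/d\le\mu$. By polarization, with probability at least $1-2/K$,
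\begin{equation}\label{eq:coherence}
\big|\ip{a_i}{a_j}-\mathbf 1\{i=j\}\big|\le\mu\qquad\text{for all }i,j.
\end{equation}
This implies (C1).

\emph{Step 2: uniform counting.} Consider a pair $(i,I)$, where $i\in[K]$ and $I$ is a multiset of at most $2db^5$ indices. There are $e^{O(db^6)}$ such pairs. Put
\[
F_I(a)=b^{-4}\sum_{l\in I}\ip{a_l}a^2.
\]
Let $G$ be the set of indices outside $I\cup\{i\}$, and let $n=|G|$. Let $\mathcal C$ consist of all sets
\[
\{a:\ip ha-F_I(a)>c\}\cap\{a:\ip{a_i}a\notin\mathcal I\},
\]
where $h\in\R^d$, $c\in\R$, and $\mathcal I$ is an interval, possibly empty or unbounded. The first factor is the preimage of a halfspace of $\R^{d+1}$ under $a\mapsto(a,F_I(a))$. By Sauer's lemma, $\mathcal C$ has at most $(2K+1)^{d+4}$ traces on $2n$ points.

Condition on the vectors indexed by $I\cup\{i\}$. This fixes $\mathcal C$, while the vectors indexed by $G$ remain independent with law $\gamma$. Let $n(C)$ count those that lie in $C$. Apply Lemma~\ref{lem:vc} with $1/\nu$ equal to $d$ times the number of pairs, so that $\Gamma=O(db^6)$. Use $2\sqrt{\Gamma y}\le y/b+b\Gamma$ and take a union bound. With probability at least $1-2/d$, for every pair $(i,I)$ and every $C$ in its class,
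\begin{equation}\label{eq:count}
(1-1/b)\,n(C)\le n\gamma(C)+O(db^7),\qquad(1-1/b)\,n\gamma(C)\le n(C)+O(db^7).
\end{equation}
Fix a sample satisfying \eqref{eq:coherence} and \eqref{eq:count}. We verify (C2) for arbitrary $i,c,h,\alpha$.

\emph{Step 3: rounding the quadratic term.} Round each $\alpha_l$ independently and without bias to a neighboring multiple $\alpha'_l$ of $b^{-4}$. Then $|\alpha_l'-\alpha_l|\le b^{-4}$ and $\operatorname{Var}\alpha'_l\le b^{-4}\alpha_l$. With probability at least $1/2$, we have $\sum_l\alpha'_l\le2db$.

Fix $j$ and consider $\sum_l(\alpha'_l-\alpha_l)\ip{a_l}{a_j}^2$. The term $l=j$ is at most $2b^{-4}$ in absolute value. The other terms are bounded by $b^{-4}$ and have total variance at most $b^{-4}\cdot db\cdot\mu^4\le16b^{-2}$. By Bernstein's inequality, their sum exceeds $b^{-1/4}$ in absolute value with probability at most $2\exp\{-b^{3/2}/34\}=o(1/K)$. A union bound over $j$ shows that there is a multiset $I$ of at most $2db^5$ indices with
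\[
\max_j\Big|F_I(a_j)-\sum_l\alpha_l\ip{a_l}{a_j}^2\Big|=o(1).
\]
The function
\[
w(a)=\min\{1,\exp(c+\ip ha-F_I(a))\}
\]
is log-concave, and $w(a_j)=(1+o(1))w_j$ for every $j$.

\emph{Step 4: the variance.} Let $m_0$ be the mean of $\ip{a_i}a$ under the probability measure proportional to $w\,d\gamma$. Let $\phi$ be the nearest-point projection of $\R$ onto $[-\mu,\mu]$. Put
\[
m=\phi(m_0),\qquad f(a)=\big(\phi(\ip{a_i}a)-m\big)^2\le4\mu^2.
\]
Since $\phi$ is $1$-Lipschitz, Lemma~\ref{lem:bl} gives
\begin{equation}\label{eq:bl}
\int wf\,d\gamma\le\frac{1+\mu}d\int w\,d\gamma.
\end{equation}
For $s\in(0,1)$ and $t\in(0,4\mu^2)$, the sets $\{w>s\}\cap\{f>t\}$ and $\{w>s\}$ belong to the class of the pair $(i,I)$. Integrating \eqref{eq:count} over these levels yields
\begin{align*}
(1-1/b)\sum_{j\in G}w(a_j)f(a_j)&\le n\int wf\,d\gamma+O(\mu^2db^7),\\
(1-1/b)\,n\int w\,d\gamma&\le\sum_{j\in G}w(a_j)+O(db^7).
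\end{align*}
For $j\ne i$, \eqref{eq:coherence} gives $f(a_j)=(\ip{a_i}{a_j}-m)^2$. In the sum in (C2), the indices in $I$ other than $i$ contribute at most $2db^5\cdot4\mu^2=O(b^6)$, and the index $i$ contributes $O(1)$. Together with \eqref{eq:bl} and $\mu^2d=16b$, this gives
\[
\sum_{j=1}^Kw_j\big(\ip{a_i}{a_j}-m\big)^2\le\frac{1+\mu+o(1)}d\sum_{j=1}^Kw_j+O(b^8).
\]
Since $\mu\le\eps/2$ and $b^8=o(B/d)$, condition (C2) holds for large $d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

If $K<2d/\eps$, use the standard basis, for which $\ell=0$. If $2d/\eps\le K\le d^{1.4}$, use the second code of Lemma~\ref{lem:small}, for which $\ell=\ln(K/d)-\ln(2/\eps)$. Otherwise use Lemma~\ref{lem:random}. In that case $\ell=\ln(K/d)-9\ln\ln K$ and $\ln(K/d)\ge\frac27\ln K$. Since $\ln(2/\eps)\le1/\eps$, in all three cases and for large $d$,
\begin{equation}\label{eq:ell}
\sqrt\ell\ge(1-\eps)\sqrt{\ln(K/d)}-1/\sqrt\eps.
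\end{equation}

By hypothesis, $p_e\le\delta\le1/2$. Lemma~\ref{lem:strong} gives $\ell\le(1+\eps)^2X+(1+\eps)\eps^{-1}\ln6$, so $\sqrt\ell\le(1+\eps)\sqrt X+2/\sqrt\eps$. Consequently
\[
(\sqrt X-\sqrt\ell)_+\le(1+\eps)\sqrt X-\sqrt\ell+2/\sqrt\eps.
\]
Lemma~\ref{lem:sp} now gives
\[
\sqrt{\ln(1/\delta)}\le(1+\eps)\sqrt X-\sqrt\ell+6/\sqrt\eps.
\]
Finally, $(1+\eps)\sqrt X=(1+\eps)^2(1-\eps)^{-1}\sqrt x\le(1+5\eps)\sqrt x$. Combining this with \eqref{eq:ell} proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:static}}

We use a large common component of the parameter to isolate one pair of arms, as in the adjacency argument of \cite{MZ}. Let $f_1,\dots,f_{d-2}$ be distinct unit vectors in the span of the last two coordinates. The arms are $f_i\pm e_i$ for $i\in[d-2]$.

Some pair $i$ receives $n\le N/(d-2)$ pulls in total. Consider $\theta^\pm=Cf_i\pm(\Delta/2)e_i$. For large $C$, the best arm under $\theta^\pm$ is $f_i\pm e_i$, and $\Delta_{\min}=\Delta$. The two instances give the same mean to every arm outside pair $i$, and means that differ by $\Delta$ to each arm of pair $i$. The two reward vectors are therefore Gaussian with identity covariance and with means $\Delta\sqrt n$ apart. Any test between them errs under one of the two with probability at least $\Pr[\mathcal N(0,1)\ge\Delta\sqrt n/2]$. \qed

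\end{document}
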